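# NON-UNIQUENESS OF SOLUTIONS CAN SLOW EVERY DETERMINISTIC METHOD FOR CO-COERCIVE VARIATIONAL INEQUALITIES UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the best linear convergence factor that a deterministic method can guarantee for co-coercive variational inequalities under the error bound assumption. Let $\kappa$ be the ratio of the error bound constant to the co-coercivity modulus. For unconstrained problems in an infinite dimensional Hilbert space, an explicit complementarity example shows that no such method has a factor below $\exp(-0.5918/(\kappa-1))$. If the solution is unique, an anchored method attains $\exp(-0.6005/\kappa)$. Hence, for $\kappa\ge70$, problems with many solutions are strictly harder in the worst case. The same holds for $\kappa$ near $1$: as $\kappa\downarrow1$, the two optimal factors are asymptotic to $\beta/\sqrt2$ and $\beta/2$, where $\beta=\sqrt{1-\kappa^{-2}}$ is the factor of the gradient method.

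**Keywords.** Co-coercivity; Convergence rate; Error bound; Halpern iteration; Lower bound; Variational inequality.

## 1. Introduction

Error bounds are the standard tool for carrying linear convergence from problems with one solution over to problems with many. Following Tseng's scheme [1], Khanh, Vinh and Vuong [2] proved that the gradient projection method converges linearly for every $\mu$-co-coercive variational inequality (VI) having a projection-type error bound with constant $\eta$. One formula covers both their strongly (pseudo)monotone applications, where the solution is unique, and their fixed point and feasibility applications, where it need not be.

For the gradient method without constraints, nothing is lost by treating the two cases together. With $\kappa=\eta/\mu$, the stepsize $\mu$ reduces the distance to the solution set by the factor
$$\beta=\sqrt{1-\kappa^{-2}},$$
and a planar problem with a unique solution attains it [3, Theorem 2 and Example 4].

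Faster methods exist. Restarting the Halpern iteration [4], as in [5, 6, 7], gives the factor $1-(1/e+o(1))/\kappa$ as $\kappa\to\infty$. The lower bounds known to us come from affine mappings. The bound of Park and Ryu [6] for contractions gives $1-2/\kappa$. The spectral approach (see [8]), with the conformal map in [9], improves this to about $1-0.770/\kappa$. For recent work on normal operators with a spectral gap, see [10]. None of these estimates separates one solution from many.

We ask how far the rate in [2] can be improved by an arbitrary deterministic method, and we find that the answer depends on uniqueness. Let $r_{\rm all}(\kappa)$ be the optimal factor for unconstrained problems in infinite dimensions, and let $r_{\rm one}(\kappa)$ be the optimal factor when the solution is unique. For every $\kappa>1$, we prove
$$r_{\rm all}(\kappa)\ge\exp\Big(-\frac{\sin\psi}{\kappa-1}\Big),\qquad r_{\rm one}(\kappa)\le\exp\Big(-\frac{2\varphi^{-5/2}}{\kappa}\Big),\tag{1.1}$$
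where $\psi=\frac\pi4\cos\psi$ and $\varphi=(1+\sqrt5)/2$. Since $\sin\psi\approx0.5917$ and $2\varphi^{-5/2}\approx0.6006$, the two factors differ for $\kappa\ge70$. In that range, no affine example can give our lower bound. At the other end we obtain matching upper and lower bounds:
$$\lim_{\kappa\downarrow1}\frac{r_{\rm all}(\kappa)}\beta=\frac1{\sqrt2},\qquad\lim_{\kappa\downarrow1}\frac{r_{\rm one}(\kappa)}\beta=\frac12.\tag{1.2}$$
We do not determine the exact constants as $\kappa\to\infty$, and we do not prove the separation for intermediate $\kappa$.

Section 2 fixes the model of computation. Section 3 constructs the example and derives the lower bounds. In Section 4, we analyze the anchored method, also with constraints, and complete the proof of (1.1). Section 5 establishes (1.2).

## 2. Preliminaries

Let $H$ be an infinite dimensional real Hilbert space. For a nonempty closed convex set $K\subset H$, we write $P_K$ for the projection and $d(\cdot,K)$ for the distance. Given $F:K\to H$, the problem VI$(K,F)$ asks for $u^*\in K$ with $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in K$. Its solution set is denoted by $S$. The hypotheses of [2, Theorem 4.1] are that $S\neq\emptyset$ and, for all $u,v\in K$,
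$$\langle F(u)-F(v),u-v\rangle\ge\mu\|F(u)-F(v)\|^2,\qquad d(u,S)\le\eta\|u-P_K(u-F(u))\|.\tag{2.1}$$
Except in Corollary 4.2 we take $K=H$, and we normalize $\mu=1$ by passing to $\mu F$. Lower bounds for this case apply a fortiori to the whole class considered in [2].

**Definition 2.1.** For $\kappa>1$, let $\mathcal F_\kappa(H)$ be the class of mappings $F:H\to H$ that are co-coercive with modulus $1$, have a nonempty zero set $S$, and satisfy $d(u,S)\le\kappa\|F(u)\|$ for all $u\in H$.

Equivalently, $T=I-2F$ is nonexpansive and linearly regular with constant $\kappa/2$ in the sense of [11]. The set $S$ is closed and convex, and $\|F(u)\|\le d(u,S)$.

**Definition 2.2.** A *method* knows $\kappa$ and a starting point $u^0$. It evaluates $F$ at points that are arbitrary deterministic functions of the previous values, and after $N$ evaluations it proposes a point $\hat u^N$. We denote by $r_{\rm all}(\kappa)$ the infimum of all $r>0$ for which some method and some constant $M$ satisfy
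$$d(\hat u^N,S)\le Mr^Nd(u^0,S)\quad\forall N\in\mathbb N,\ u^0\in H,\ F\in\mathcal F_\kappa(H).$$
Admitting only those $F$ for which $S$ is a singleton defines $r_{\rm one}(\kappa)$.

The next proposition is the usual resisting oracle argument [12, 13].

**Proposition 2.1.** *Let $X$ be a separable real Hilbert space, and let $G\in\mathcal F_\kappa(X)$ have zero set $Z$. Let $X_0\subset X_1\subset\cdots$ be subspaces with $\dim X_n=n$ and $G(X_n)\subset X_{n+1}$. For every method started at $0$ and every $N$, there is $F\in\mathcal F_\kappa(H)$ such that $S$ is isometric to $Z$ and*
$$d(0,S)=d(0,Z),\qquad d(\hat u^N,S)\ge\inf_{x\in X_N}d(x,Z).$$

*Proof.* For a linear isometry $U:X\to H$, the mapping $F=UGU^*+I-UU^*$ is an orthogonal sum of a copy of $G$ and an identity. Hence $F\in\mathcal F_\kappa(H)$ and $S=UZ$. We construct $U$ while the method runs.

Take orthonormal vectors $e_j$ with $X_n=\operatorname{span}\{e_j:j<n\}$. Denote the queries by $w^0,\dots,w^{N-1}$ and the proposal by $w^N$. When $w^n$ is announced, choose a unit vector $Ue_n$ orthogonal to $w^0,\dots,w^n$ and to all $Ue_j$ with $j<n$. Put $x^n=\sum_{j<n}\langle w^n,Ue_j\rangle e_j$. If $n<N$, answer $w^n+U(G(x^n)-x^n)$, which is defined because $G(x^n)\in X_{n+1}$.

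Finally, let $U$ map $X_{N+1}^\perp$ isometrically into the orthogonal complement of all the vectors used so far. Then $U^*w^n=x^n$ for all $n$. Thus every answer equals $F(w^n)$, and $d(w^N,S)\ge d(x^N,Z)$. □

Throughout, $\beta$, $\varphi$ and $\psi\in\,]0,\pi/4[$ are as in the introduction. Since $\frac\pi4\cos0.6332<0.6332$, we have $\psi<0.6332$, and so
$$\sin\psi<0.5918<0.6005<2\varphi^{-5/2}.\tag{2.2}$$

## 3. Lower Bounds for Deterministic Methods

For an invertible affine mapping, the error bound constant is the norm of the inverse of its linear part. In the following example the solution set is an orthant. As a result, the corresponding operator is tested only on nonnegative vectors, and only the positive part of its output counts.

**Example 3.1.** *Complementarity problem.* Let $X=\ell^2$, with coordinates indexed from $0$ and ordered componentwise. For $\rho\in\,]0,1[$, put
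$$b_j=\rho^j,\qquad J_{ji}=\operatorname{sign}(j-i)\,\rho^{|j-i|},\qquad B=I+J.$$
The operator $J$ is bounded and skew, so $\langle By,y\rangle=\|y\|^2$. A strongly monotone Lipschitz VI has exactly one solution [14]. Hence, for each $u\in X$, there is a unique $y=:G(u)$ with
$$y\ge0,\qquad By\ge u+b,\qquad\langle y,By-u-b\rangle=0.\tag{3.1}$$
If $y'=G(u')$, then (3.1) gives
$$\langle y-y',u-u'\rangle\ge\langle y-y',B(y-y')\rangle=\|y-y'\|^2.$$
So $G$ is co-coercive with modulus $1$. Its zero set is $Z=\{u:u\le-b\}$, and
$$d(u,Z)=\|(u+b)_+\|\le\|(By)_+\|.\tag{3.2}$$

Let $X_n$ consist of the vectors supported in $\{0,\dots,n-1\}$, and let $u\in X_n$. Solve (3.1) in the coordinates $0,\dots,n$ only, and extend the solution $y$ by zeros. For $j\ge n$,
$$(By)_j=\sum_{i\le n}\rho^{j-i}y_i=\rho^{j-n}(By)_n\ge\rho^j=u_j+b_j.$$
Thus $y$ solves the full problem (3.1). Together with the equality in (3.2), this gives
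$$G(u)\in X_{n+1},\qquad d(u,Z)\ge\rho^n\|b\|=\rho^nd(0,Z)\qquad\forall u\in X_n.\tag{3.3}$$

To estimate the right-hand side of (3.2), we need an integral inequality.

**Proposition 3.1.** *Let $g\ge0$ be a compactly supported step function on $\mathbb R$, and let $x(t)=\int\operatorname{sign}(t-\tau)e^{-|t-\tau|}g(\tau)\,d\tau$. Then*
$$\int x_+^2\le\sin^2\psi\int g^2.$$

*Proof.* Write $s=\sin\psi$, $c=\cos\psi$ and $w(t)=\int e^{-|t-\tau|}g(\tau)\,d\tau$. The Lipschitz curve $(w,x)$ lies in the cone $Q=\{|x|\le w\}$, tends to $0$ at $\pm\infty$, and satisfies $w'=-x$ and $x'=2g-w$ almost everywhere. It suffices to find $W\in C^1(Q)$ whose gradient $(m,\ell)$ satisfies
$$\ell^2-w\ell-xm+x_+^2/s^2=0.\tag{3.4}$$
Indeed, we can then integrate
$$\frac d{dt}W(w,x)=2\ell g-\ell^2-\frac{x_+^2}{s^2}\le g^2-\frac{x_+^2}{s^2}.$$

For $x\le0$, take $W=(w+x)^2/2$, which satisfies (3.4). For $x\ge0$, let $\theta\in[0,\pi/2]$ and $\chi=c\theta-\psi$. By the definition of $\psi$, the angle $\chi$ runs over $[-\psi,\psi]$. Put
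$$\begin{aligned}
w_0&=\cos\chi\cos\theta+c\sin\chi\sin\theta,&x_0&=s\cos\chi\sin\theta,\\
m_0&=(\cos\chi\sin\theta-c\sin\chi\cos\theta)/s,&\ell_0&=\cos\chi\cos\theta.
\end{aligned}$$
These functions satisfy (3.4), because $w_0\ell_0-\ell_0^2$ and $x_0^2/s^2-x_0m_0$ both equal $c\sin\chi\cos\chi\sin\theta\cos\theta$. Their derivatives in $\theta$ are
$$w_0'=-sx_0,\quad x_0'=s(2\ell_0-w_0),\quad m_0'=s\ell_0,\quad\ell_0'=sm_0-2x_0/s.$$
Using (3.4), we get
$$m_0w_0'+\ell_0x_0'=s\ell_0^2-x_0^2/s=m_0'w_0+\ell_0'x_0.\tag{3.5}$$

Since $\cos\chi\ge c$, the ratio $w_0/x_0=(\cot\theta+c\tan\chi)/s$ has a negative derivative on $]0,\pi/2[$. It decreases from $+\infty$ to $1$. Hence every nonzero point with $0\le x\le w$ is uniquely of the form $a(w_0,x_0)$ with $a>0$, and $(a,\theta)$ are smooth coordinates in the interior. Define
$$W(aw_0,ax_0)=\tfrac12a^2(m_0w_0+\ell_0x_0).$$
Differentiating in $a$ and $\theta$ and using (3.5), we find $\nabla W=a(m_0,\ell_0)$. This gradient satisfies (3.4) and extends continuously to the boundary. At $\theta=0$ we have $w_0=m_0=\ell_0=c$, so the two definitions of $W$ and their gradients agree on $x=0$. □

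**Theorem 3.1.** *For every $\kappa>1$, every method started at $u^0=0$ and every $N$, there is $F\in\mathcal F_\kappa(H)$ with*
$$d(\hat u^N,S)\ge\exp\Big(-\frac{N\sin\psi}{\kappa-1}\Big)d(u^0,S)>0.$$
*Moreover, $\liminf_{\kappa\downarrow1}r_{\rm all}(\kappa)/\beta\ge1/\sqrt2$.*

*Proof.* In Example 3.1, take $\rho=e^{-\varepsilon}$ with $\varepsilon=\sin\psi/(\kappa-1)$. Let $y,z\ge0$ be finitely supported. Let $g,h$ be the step functions equal to $y_i,z_i$ on $[i\varepsilon,(i+1)\varepsilon[$ and to $0$ on the negative axis. Integrating cell by cell and applying Proposition 3.1, we obtain
$$4\sinh^2(\varepsilon/2)\,\langle Jy,z\rangle=\int hx\le\varepsilon\sin\psi\,\|y\|\|z\|.$$
Since $4\sinh^2(\varepsilon/2)\ge\varepsilon^2$, it follows that $\langle By,z\rangle\le\kappa\|y\|\|z\|$. By density, this holds for all $y,z\ge0$. Taking $z=(By)_+$ and using (3.2), we get $G\in\mathcal F_\kappa(X)$. The first assertion now follows from (3.3) and Proposition 2.1.

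For the second, write $J=\sum_{n\ge1}\rho^n(R^n-R^{*n})$, where $R$ is the shift. For $y\ge0$ we have $\langle Ry,R^*y\rangle\ge0$, so $\|Ry-R^*y\|\le\sqrt2\|y\|$. Therefore
$$\|By\|^2=\|y\|^2+\|Jy\|^2\le\Big[1+\Big(\sqrt2\rho+\frac{2\rho^2}{1-\rho}\Big)^2\Big]\|y\|^2.$$
Fix $a\in\,]0,1/\sqrt2[$ and take $\rho=a\beta$. For $\kappa$ near $1$, the bracket is at most $1+\beta^2\le\kappa^2$. Hence $G\in\mathcal F_\kappa(X)$ and $r_{\rm all}(\kappa)\ge a\beta$. □

For unique solutions we use the classical spectral argument. The number $r$ below is the GMRES factor of Beckermann, Goreinov and Tyrtyshnikov [9].

**Proposition 3.2.** *Let $\kappa>1$ and $\alpha=\arccos(1/\kappa)=\arcsin\beta$. Then*
$$r_{\rm one}(\kappa)\ge r:=2\sin\frac{\pi\alpha}{4\pi-2\alpha}.$$

*Proof.* Let $D$ be the complement, in the Riemann sphere, of $\{w:\operatorname{Re}w\ge1,\ |w|\le\kappa\}$. The map $w\mapsto(w-\kappa e^{i\alpha})/(w-\kappa e^{-i\alpha})$ sends $D$ onto the sector $\alpha-\pi<\arg<\pi$, and it sends $\infty,0$ to $1,e^{2i\alpha}$. Raising to the power $p=\pi/(2\pi-\alpha)$ gives a half-plane, in which these points have pseudohyperbolic distance
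$$\frac{\sin p\alpha}{\sin p(\pi-\alpha)}=2\sin\frac{p\alpha}2=r.$$
So there is a conformal map $\Psi$ of the unit disc onto $D$ that commutes with conjugation and has $\Psi(0)=0$ and $\Psi(r)=\infty$. It extends continuously to the unit circle, where $h=1/\Psi$ satisfies $\operatorname{Re}h\ge|h|^2$ and $|h|\ge1/\kappa$.

Let $X$ be the space of $L^2$ functions on the circle with real Fourier coefficients. Then $G(x)=h\,(x-1)$ belongs to $\mathcal F_\kappa(X)$, and its only zero is $1$. It maps $X_n=\operatorname{span}\{h,\dots,h^n\}$ into $X_{n+1}$. For $x\in X_n$, the function $\zeta^n(1-x(\zeta))$ is bounded and holomorphic in the disc, and it equals $r^n$ at $\zeta=r$. The Cauchy–Schwarz inequality for its Taylor coefficients gives $\|1-x\|\ge r^n\sqrt{1-r^2}$. Proposition 2.1 completes the proof. □

## 4. Convergence Rate of an Anchored Method

Let $T:H\to H$ be nonexpansive, with a fixed point $u^*$ and a constant $\gamma>0$ such that
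$$\|u-u^*\|\le\gamma\|u-T(u)\|\quad\forall u\in H.\tag{4.1}$$
We use a Halpern iteration with a constant weight, whose anchor is an exponential average of the past iterates. Moving anchors of another kind appear in [15], and the analysis is in the spirit of [16].

**Algorithm 4.1**

**Data:** $u^0\in H$, $\ q=\exp(-2\varphi^{-5/2}/\gamma)$, $\ \delta=1-q$, $\ t=(1+\varphi\delta/2)^{-1}$.

**Step 0:** Put $\xi^0=u^0$ and $k=0$.

**Step 1:** Compute $\xi^{k+1}=q\xi^k+\delta u^k$ and $u^{k+1}=(1-t)\xi^{k+1}+tT(u^k)$.

**Step 2:** Increase $k$ by one and return to Step 1.

**Theorem 4.1.** *If $T$ is nonexpansive and satisfies (4.1), there is a constant $M$, depending only on $\gamma$, such that*
$$\|u^k-u^*\|\le M\exp(-\varphi^{-5/2}k/\gamma)\,\|u^0-u^*\|\quad\forall k\in\mathbb N.$$

*Proof.* We may assume that $u^*=0$. Put $D_k=\xi^k-u^k$ and $Y_k=\frac t{1-t}(u^k-T(u^k))$. Then
$$u^{k+1}-u^k=(1-t)(qD_k-Y_k),\qquad D_{k+1}=tqD_k+(1-t)Y_k=\tfrac t{1-t}(u^{k+1}-T(u^k)).$$
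Hence $D_{k+1}-Y_{k+1}=\frac t{1-t}(T(u^{k+1})-T(u^k))$, and nonexpansiveness gives
$$\|D_{k+1}-Y_{k+1}\|\le t\|qD_k-Y_k\|.\tag{4.2}$$
With $a=1-qt^2$ and $\nu=1-t^2-\delta t$, define
$$V_k=\frac a\delta\|\xi^k\|^2+t\|D_k-Y_k\|^2-(1+t)\|D_k\|^2,\qquad R_k=\nu\|Y_k\|^2-a\|u^k\|^2.$$
By (4.2) and the identity $\|\xi^{k+1}\|^2=q\|\xi^k\|^2+\delta\|u^k\|^2-q\delta\|D_k\|^2$,
$$\begin{aligned}
V_{k+1}&\le\frac{qa}\delta\|\xi^k\|^2+a\|u^k\|^2-qa\|D_k\|^2+t^3\|qD_k-Y_k\|^2-(1+t)\|tqD_k+(1-t)Y_k\|^2\\
&=\frac{qa}\delta\|\xi^k\|^2+a\|u^k\|^2-q\|D_k\|^2-2qt\langle D_k,Y_k\rangle-(1-t-t^2)\|Y_k\|^2\\
&=qV_k-R_k.
\end{aligned}\tag{4.3}$$

Next we bound $R_k$ from below. Put $\varepsilon=\delta/2$. We have $(2-\varepsilon)(1+\varepsilon)^2>2+\varepsilon$ and $\varphi^{-5/2}/\gamma=-\frac12\ln(1-2\varepsilon)\ge\varepsilon(1+\varepsilon)$. Using $\varphi^2=\varphi+1$, we obtain
$$\frac{\nu t^2}{a(1-t)^2}=\frac{\varphi^{-5}(2-\varepsilon)}{\varepsilon^2(2+\varepsilon)}>\frac{\varphi^{-5}}{\varepsilon^2(1+\varepsilon)^2}\ge\gamma^2.$$
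So (4.1) gives $R_k\ge c_\gamma\|u^k\|^2$, where $c_\gamma>0$ depends only on $\gamma$.

Finally, $V_k\ge0$. Indeed, completing the square in $D_k$ with $h=a-\delta=q(1-t^2)$ gives
$$hV_k=\frac1\delta\|hD_k+au^k-\delta tY_k\|^2+R_k+a\big(2t\langle u^k,Y_k\rangle-(1-t)\|Y_k\|^2\big),$$
and the last term is nonnegative because $\|T(u^k)\|\le\|u^k\|$. It follows from (4.3) that $c_\gamma\|u^k\|^2\le qV_k\le q^{k+1}V_0$. Since $V_0\le(a/\delta+4t^3/(1-t)^2)\|u^0\|^2$, the proof is complete. □

**Corollary 4.1.** *The bounds (1.1) hold for all $\kappa>1$, and $r_{\rm one}(\kappa)<r_{\rm all}(\kappa)$ for all $\kappa\ge70$.*

*Proof.* Apply Theorem 3.1, and apply Theorem 4.1 to $T=I-2F$ with $\gamma=\kappa/2$. The strict inequality follows from (2.2), since $0.6005(\kappa-1)>0.5918\kappa$ for $\kappa\ge70$. □

Constraints do not affect the leading constant in this upper bound.

**Corollary 4.2.** *Let $F:K\to H$ satisfy (2.1) with $S=\{u^*\}$, and put $\kappa=\eta/\mu$. Let $\{z^k\}$ be generated by Algorithm 4.1 with $T=(I-2\mu F)\circ P_K$, $\gamma=1+\kappa/2$ and starting point $z^0=T(u^0)$, where $u^0\in K$. Then, with $M$ depending only on $\kappa$,*
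$$\|P_K(z^k)-u^*\|\le M\exp\Big(-\frac{2\varphi^{-5/2}k}{\kappa+2}\Big)\|u^0-u^*\|.$$

*Proof.* The mapping $I-2\mu F$ is nonexpansive on $K$. The point $z^*=u^*-2\mu F(u^*)$ satisfies $P_K(z^*)=u^*$ and $T(z^*)=z^*$. Let $z\in H$ and $u=P_K(z)$. Since $u=P_K(u+(z-u)/(2\mu))$, we have $\|u-P_K(u-F(u))\|\le\|z-T(z)\|/(2\mu)$. Therefore
$$\|z-z^*\|\le\|z-T(z)\|+\|u-u^*\|\le\gamma\|z-T(z)\|.$$
Now apply Theorem 4.1, noting that $\|z^0-z^*\|\le\|u^0-u^*\|$. □

**Remark 4.1.** Let $F\in\mathcal F_\kappa(H)$ be affine with linear part $A$. Monotonicity gives $\operatorname{ran}A\subset(\ker A)^\perp$, so $u^0+(\ker A)^\perp$ is invariant under $I-2F$. On this affine subspace, (4.1) holds with $u^*=P_S(u^0)$ and $\gamma=\kappa/2$. Thus Theorem 4.1 covers affine problems with any number of solutions. For $\kappa\ge70$, Theorem 3.1 therefore requires both nonlinearity and non-uniqueness.

We also record an upper bound for arbitrary solution sets. It sharpens the usual restart by a better choice of the restart point.

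**Proposition 4.1.** *For every $\kappa>1$, we have $r_{\rm all}(\kappa)\le5^{-1/(2m)}$, where $m=\lceil2\kappa\rceil$.*

*Proof.* Run the Halpern iteration $u^{n+1}=(u^0+(n+1)(u^n-2y^n))/(n+2)$, where $y^n=F(u^n)$. As is known [4, 5, 6], co-coercivity at $u^n,u^{n+1}$ says that $(n+1)(\langle y^n,u^0-u^n\rangle-n\|y^n\|^2)$ is nondecreasing, hence nonnegative. Put $y=y^{m-1}$. For $p\in S$, adding $\langle y,u^{m-1}-p\rangle\ge\|y\|^2$ gives $\langle y,u^0-p\rangle\ge m\|y\|^2$.

So $z=u^0-my$ satisfies $d(z,S)^2+m^2\|y\|^2\le d(u^0,S)^2$. By convexity of the distance, the error bound and the Cauchy–Schwarz inequality,
$$d\Big(\frac{\kappa^2z+m^2u^{m-1}}{\kappa^2+m^2},S\Big)\le\frac{\kappa^2d(z,S)+\kappa m^2\|y\|}{\kappa^2+m^2}\le\frac{\kappa\,d(u^0,S)}{\sqrt{\kappa^2+m^2}}\le\frac{d(u^0,S)}{\sqrt5}.$$
This costs $m$ evaluations, and we restart from the point on the left. □

**Remark 4.2.** Combining (1.1) with Propositions 3.2 and 4.1, we have, for all sufficiently large $\kappa$,
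$$0.402<\kappa(1-r_{\rm all}(\kappa))<0.592<0.600<\kappa(1-r_{\rm one}(\kappa))<0.770.$$
In particular, the exponent in Theorem 3.1 is asymptotically within a factor $1.48$ of the optimal one.

## 5. Optimal Rates for Well-Conditioned Problems

We now show that the lower bounds of Section 3 are asymptotically exact as $\kappa\downarrow1$. In this section, $F\in\mathcal F_\kappa(H)$, $\beta\le1/2$, $\theta=\beta^{1/4}$, and $C$ denotes absolute constants.

Put $E=I-F$. Co-coercivity reads
$$\langle F(x)-F(x'),E(x)-E(x')\rangle\ge0,\tag{5.1}$$
so $E$ is monotone and nonexpansive. The class $\mathcal F_\kappa(H)$ is invariant under $F\mapsto s^{-1}F(p+s\,\cdot)$ for $s>0$ and $p\in H$. This operation replaces $E$ by $s^{-1}(E(p+s\,\cdot)-p)$.

Suppose that $0\in S$, and let $\sigma(x)=\sup_{p\in S}\langle x,p\rangle\ge0$. The error bound and the inequality $d(x,S)^2\ge\|x\|^2-2\sigma(x)$ give
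$$\|E(x)\|^2+2\langle E(x),F(x)\rangle=\|x\|^2-\|F(x)\|^2\le\beta^2\|x\|^2+2\sigma(x).\tag{5.2}$$
Taking $x'\in S$ in (5.1), and then using (5.2), we get
$$0\le\sigma(F(x))\le\langle F(x),E(x)\rangle,\qquad\|E(x)\|^2\le\langle E(x),x\rangle\le\beta^2\|x\|^2+2\sigma(x).\tag{5.3}$$
Thus $E$ is almost skew far out along the directions in which $\sigma$ is finite. The next proposition transfers information from two given points to that region.

**Proposition 5.1.** *Let $x,x'\in H$ with $P_S(x)=0$. Put $y=F(x)$, $z=F(x')/\beta$, $v=E(x)$ and $v'=E(x')$. Suppose that $\|y\|,\|z\|\le1$ and $\|v-v'\|\le2\beta$. With $\Lambda=\beta^{-1/2}$, define*
$$y_j=y+j\theta z,\qquad w_j=\frac{E(\Lambda^jy_j)}{\beta\Lambda^j}.$$
*Then $\langle w_j,z\rangle\ge\beta^{-1}\langle z,v-v'\rangle-C\theta$ for $1\le j\le6$.*

*Proof.* We have $\sigma(x)=0$ and $\|x\|\le\kappa\le2$. So (5.2) gives $\|v\|^2+2\langle v,y\rangle\le4\beta^2$, and in particular $\|v\|\le2\beta$ and $\|v'\|\le4\beta$. By (5.3) and the sublinearity of $\sigma$,
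$$\sigma(y_j)\le\langle y,v\rangle+j\theta\langle z,v'\rangle\le C\beta,\qquad0\le\langle w_j,y_j\rangle\le C(\beta+\Lambda^{-j}).\tag{5.4}$$

Let $\bar x=\Lambda y_1$ and $\bar v=E(\bar x)$. We use (5.1) at $\bar x,x$, then $2\langle\bar v,v\rangle\le\|\bar v\|^2+\|v\|^2$ with (5.2), and finally (5.4):
$$\begin{aligned}
\langle y,\bar v\rangle&\le\langle F(\bar x),\bar v\rangle+\langle\bar v,v\rangle+\langle y,v\rangle-\langle\bar x,v\rangle\\
&\le\tfrac12\beta^2\|\bar x\|^2+2\beta^2+\sigma(\bar x)-\langle\bar x,v\rangle\\
&\le C\beta^2\Lambda^2-\Lambda\theta\langle z,v-v'\rangle.
\end{aligned}$$
Divide by $\beta\Lambda=\theta^2$. Since $\theta\langle w_1,z\rangle\ge-\langle w_1,y\rangle$, the assertion follows for $j=1$.

For $1\le j\le5$, the monotonicity of $E$ and (5.4) give
$$\begin{aligned}
\theta\langle w_j-w_{j+1},z\rangle&\le\langle w_j,y_{j+1}\rangle+\langle w_{j+1},y_j\rangle\\
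&\le\Lambda\langle w_{j+1},y_{j+1}\rangle+\Lambda^{-1}\langle w_j,y_j\rangle\le C\theta^2.
\end{aligned}$$
The remaining cases follow by induction. □

**Proposition 5.2.** *Let $x_0,x_1,x_2\in H$, $z_i=F(x_i)/\beta^i$ and $v_i=E(x_i)$. Suppose that $\|z_i\|\le1$ for $i=0,1,2$ and $\|v_{i-1}-v_i\|\le2\beta^i$ for $i=1,2$. Then the numbers $A_i=\beta^{-i}\langle z_i,v_{i-1}-v_i\rangle$ satisfy*
$$A_1+2A_2\le\|z_1\|^2+\|z_2-\tfrac12z_0\|^2+C\theta.$$

*Proof.* Translate so that $P_S(x_0)=0$. As above, $\|v_i\|\le C\beta$, and hence $\sigma(z_i)\le C\beta$. Also $p=P_S(x_1)$ satisfies $\|p\|\le\|x_1\|\le C\beta$. Put
$$\tilde z_0=z_0+4\theta z_1,\qquad\tilde z_1=z_1+6\theta z_2,\qquad W_i=\beta E(\beta^{-2}\tilde z_i)\quad(i=0,1).$$
By (5.3), $\|W_i\|^2\le\|z_i\|^2+C\theta$ and $\langle W_i,\tilde z_i\rangle\le C\beta$.

Proposition 5.1 for $x_0,x_1$ with $j=4$ gives $\langle W_0,z_1\rangle\ge A_1-C\theta$. Monotonicity gives $\langle W_0,\tilde z_1\rangle+\langle W_1,\tilde z_0\rangle\le C\beta$. Hence
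$$A_1\le-\langle W_1,z_0\rangle+C\theta.$$

Next, apply Proposition 5.1 with $j=6$ to the mapping $\beta^{-1}F(p+\beta\,\cdot)$ and the points $(x_1-p)/\beta$ and $(x_2-p)/\beta$. Here $w_6=\beta(E(p+\beta^{-2}\tilde z_1)-p)$ differs from $W_1$ by at most $2\beta\|p\|$. Hence $A_2\le\langle W_1,z_2\rangle+C\theta$, and so
$$A_1+2A_2\le2\langle W_1,z_2-\tfrac12z_0\rangle+C\theta\le\|z_1\|^2+\|z_2-\tfrac12z_0\|^2+C\theta.\qquad\square$$

**Theorem 5.1.** *As $\kappa\downarrow1$, we have $r_{\rm all}(\kappa)/\beta\to1/\sqrt2$. The factor $(1/\sqrt2+o(1))\beta$ is attained by*
$$u^1=u^0-F(u^0),\qquad u^{k+1}=u^k-F(u^k)+\tfrac14\beta^2F(u^{k-1}).$$

*Proof.* By Theorem 3.1, only the upper bound is needed. Put $z^k=F(u^k)/\beta^k$ and $z^{-1}=z^{-2}=0$. For $k\ge1$, the iteration gives
$$E(u^{k-1})-E(u^k)=\beta^k\big(z^k-\tfrac14z^{k-2}\big).$$
Let $m_k=\max_{k-2\le j\le k+1}\|z^j\|$. Apply Proposition 5.2 to $u^{k-1},u^k,u^{k+1}$ after rescaling by $s=\beta^{k-1}m_k$ (if $m_k=0$, the next inequality is trivial). After cancellation we obtain
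$$\|z^{k+1}\|^2+\tfrac12\langle z^{k+1},z^{k-1}\rangle\le\tfrac14\|z^{k-1}\|^2+\tfrac14\langle z^k,z^{k-2}\rangle+C\theta m_k^2.$$
With $n_k=2^k\|z^k\|^2$ and $c_k=2^{k-1}\langle z^k,z^{k-2}\rangle$, this yields
$$n_{k+1}+c_{k+1}\le n_{k-1}+c_k+C\theta\sum_{j=k-2}^{k+1}n_j.$$
Sum over $1\le k<N$, and use $c_1=0$ and $|c_N|\le(n_N+n_{N-2})/2$. We get
$$n_N\le n_{N-2}+2(n_0+n_1)+C\theta\sum_{j=0}^Nn_j,$$
which also holds for $N=0,1$.

Fix $\tau\in\,]0,1[$. Multiplying by $\tau^N$ and summing over $N\le L$ gives
$$\Big(1-\tau^2-\frac{C\theta}{1-\tau}\Big)\sum_{N=0}^L\tau^Nn_N\le\frac{2(n_0+n_1)}{1-\tau}.$$
For $\kappa$ near $1$, the coefficient on the left is positive. Both $\|F(u^0)\|$ and $\|F(u^1)\|$ are at most $d(u^0,S)$. Hence
$$d(u^N,S)\le\kappa\|F(u^N)\|\le M\big(\beta/\sqrt{2\tau}\big)^Nd(u^0,S),$$
with $M$ depending only on $\kappa$ and $\tau$. Thus $\limsup_{\kappa\downarrow1}r_{\rm all}(\kappa)/\beta\le1/\sqrt{2\tau}$, and we let $\tau\uparrow1$. □

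**Theorem 5.2.** *As $\kappa\downarrow1$, we have $r_{\rm one}(\kappa)/\beta\to1/2$.*

*Proof.* The lower bound follows from Proposition 3.2. For the upper bound, translate so that $S=\{0\}$, and hence $\sigma=0$. By (5.3) and monotonicity, $\|E(x)\|\le\beta\|x\|$ and
$$\omega(x,z):=\langle E(x),z\rangle+\langle E(z),x\rangle\le\beta^2(\|x\|^2+\|z\|^2).$$
For $t\in\,]0,1]$, it follows that
$$\langle E(tz)+tE(-z),x\rangle=\omega(x,tz)+t\,\omega(x,-z)\le2\beta^2(\|x\|^2+t\|z\|^2).$$
Maximizing over $\|x\|=\sqrt t\|z\|$ gives $\|E(tz)+tE(-z)\|\le4\beta^2\sqrt t\|z\|$. The cases $t=\beta$ and $t=1$ together yield $\|E(\beta z)-\beta E(z)\|\le8\beta^{5/2}\|z\|$. Therefore
$$\omega(x,z)\le\beta^{-1}\omega(x,\beta z)+8\beta^{3/2}\|x\|\|z\|\le5\sqrt\beta\,(\|x\|^2+\beta^2\|z\|^2).\tag{5.5}$$

Fix $a\in\,]1/2,1]$ and put $q=a^2\beta^2$. Consider the Chebyshev-type iteration
$$u^{-1}=u^0,\qquad u^{k+1}=(1-q)E(u^k)+qu^{k-1},$$
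which commutes with translations. Define
$$V_k=\|u^k\|^2+q\|u^{k-1}\|^2-(1-q)\langle u^k,E(u^{k-1})\rangle\ge\Big(1-\frac1{2a}\Big)\big(\|u^k\|^2+q\|u^{k-1}\|^2\big).$$
By the recursion, (5.5) and $\beta^2\le4q$,
$$V_{k+1}=q\big(V_k+(1-q)\,\omega(u^k,u^{k-1})\big)\le q\Big(1+\frac{40a\sqrt\beta}{2a-1}\Big)V_k.$$
Hence $\limsup_{\kappa\downarrow1}r_{\rm one}(\kappa)/\beta\le a$, and we let $a\downarrow1/2$. □

**Corollary 5.1.** *As $\kappa\downarrow1$, we have $r_{\rm all}(\kappa)/r_{\rm one}(\kappa)\to\sqrt2$. In particular, $r_{\rm one}(\kappa)<r_{\rm all}(\kappa)<\beta$ for all $\kappa>1$ sufficiently close to $1$.*
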